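# Mind change efficient learning with any probability of success

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Schulte proved that a language collection is identifiable with ordinal mind change bound $\alpha$ iff its accumulation order is at most $\alpha$. This paper extends their theorem to every success probability $p\in(0,1]$. A collection is identifiable with probability $p$ and bound $\alpha$ iff its accumulation order is less than an explicit ordinal $(\alpha+1)\oslash p$, obtained from the Cantor normal form of $\alpha+1$ by a kind of long division. The same condition characterizes identification from random samples and, for $p=r/s$, identification by $r$ out of $s$ learners. It follows that the optimal success probability of every collection is rational and is attained by a finite team. We determine the exact probability above which randomization is useless, characterize teams whose members have different bounds, and prove an effective version for indexed families.

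*Keywords:* Inductive inference; Mind change complexity; Accumulation order; Probabilistic learning; Team learning

## 1. Introduction

Ordinal mind change bounds [9] measure how much revision is needed to identify a language in the limit [10]. The main theorem of Luo and Schulte [15, Theorem 3.1] equates this measure with a topological invariant: some learner, not necessarily computable, identifies $\mathcal L$ with bound $\alpha$ iff the accumulation order $\mathrm{acc}(\mathcal L)$ is at most $\alpha$. When $\mathrm{acc}(\mathcal L)>\alpha$, the theorem says that every learner with bound $\alpha$ fails on some text. It leaves open whether failure can be made unlikely, by tossing coins or by drawing the data at random.

We have two aims: (1) to find the exact trade-off between mind changes and success probability for every language collection, and (2) to construct learners that attain it. Our main result is

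$$\mathcal L\text{ is identifiable with probability }p\text{ and bound }\alpha\iff \mathrm{acc}(\mathcal L)<(\alpha+1)\oslash p .$$

The quotient $\oslash$ is given in Definition 3.1. Since $(\alpha+1)\oslash1=\alpha+1$, the case $p=1$ recovers the theorem of Luo and Schulte. For finite $\alpha$ the quotient is $\lfloor(\alpha+1)/p\rfloor$, as a counting argument suggests. Transfinite bounds behave differently. With bound $\omega$, for instance, every collection of accumulation order $\omega+n$ has optimal success probability exactly $(n+1)/(2n+1)$.

The proof reduces learning to a finite covering problem. The main step is a transfinite induction which shows that no randomized learner does better than one that decides in advance, at random, which levels of the Cantor–Bendixson hierarchy to ignore.

Section 2 fixes the learning criteria. Section 3 reviews earlier work and proves the characterization. Section 4 describes the optimal probabilities and treats teams with unequal bounds. Section 5 turns to computable learners.

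## 2. Preliminaries: probabilistic language identification

### 2.1. Standard concepts

Our notation follows [15]. A **language** is a subset of $\mathbb N$. A **text** for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs, and $T[n]$ is the initial segment of $T$ of length $n$. The letters $\sigma,\tau$ denote finite sequences over $\mathbb N\cup\{\#\}$. The empty sequence is $\Lambda$, and $\sigma^-$ is $\sigma$ without its last item. For a collection $\mathcal L$ and a finite set $D$, put $\mathcal L|D=\{L\in\mathcal L:D\subseteq L\}$. Likewise $\mathcal L|\sigma$ consists of the members of $\mathcal L$ that are **consistent** with $\sigma$, that is, contain all numbers in $\sigma$.

A **learner** $\Psi$ maps each finite sequence to a language or to ?. It **converges** to $L$ on $T$ if $\Psi(T[n])=L$ for all large $n$. It **identifies** $\mathcal L$ if it converges to $L$ on every text for every $L\in\mathcal L$. It **changes its mind** at $\sigma\ne\Lambda$ if $\Psi(\sigma^-)\neq{?}$ and $\Psi(\sigma)\ne\Psi(\sigma^-)$.

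**Definition 2.1.** A **counter** for $\Psi$ is an ordinal-valued function $c$ such that $c(\sigma)\le c(\sigma^-)$ for all $\sigma\neq\Lambda$, with strict inequality at every mind change. The learner has **bound** $\alpha$ if it has a counter with $c(\Lambda)\le\alpha$.

A language $L$ is **isolated** in $\mathcal L$ if $\mathcal L|D=\{L\}$ for some finite $D$. The **derived sets** start with $\mathcal L^{(0)}=\mathcal L$. We obtain $\mathcal L^{(\xi+1)}$ by deleting the isolated points of $\mathcal L^{(\xi)}$, and take intersections at limits. The collection is **scattered** if some derived set is empty. In that case $\mathrm{acc}(L)$ is the largest $\xi$ with $L\in\mathcal L^{(\xi)}$, and the **accumulation order** $\mathrm{acc}(\mathcal L)$ is the supremum of these ordinals. Otherwise we put $\mathrm{acc}(\mathcal L)=\infty$. In all cases,

$$\mathrm{acc}(\mathcal L)<\xi+1\iff\mathcal L^{(\xi+1)}=\emptyset. \tag{1}$$

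A member $L$ of a scattered collection is determined by any finite set that isolates it in $\mathcal L^{(\mathrm{acc}(L))}$. So scattered collections are countable and have countable accumulation order. Accordingly, all mind change bounds below are countable.

**Examples.**

1. The collection $\mathrm{LINEAR}_n$ of subspaces of $\mathbb Q^n$ has accumulation order $n$. The collection COINIT of nonempty final segments of $\mathbb N$ has accumulation order $\omega$. The collection FIN of finite languages is not scattered [15].
2. For a countable $\xi$, code the ordinals up to $\xi$ by numbers, and let $\mathrm{ORD}_\xi$ consist of the intervals $[\nu,\xi]$ with $\nu\le\xi$. By induction, its $\nu$-th derived set consists of the intervals contained in $[\nu,\xi]$, and $[\nu,\xi]$ is the only isolated point of that set. Hence $\mathrm{acc}(\mathrm{ORD}_\xi)=\xi$.

### 2.2. Randomized learners and teams

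A **randomized learner** is a family $(\Psi_z)_{z\in\Omega}$ of learners, indexed by a probability space, such that every set $\{z:\Psi_z(\sigma)=L\}$ is measurable. It has bound $\alpha$ if every $\Psi_z$ does. The counters need not depend measurably on $z$.

**Definition 2.2** (*based on [17,19]*)**.** Let $0<p\le1$, and let $1\le r\le s$ be integers.

1. A randomized learner **identifies $\mathcal L$ with probability $p$** if, for every $L\in\mathcal L$ and every text $T$ for $L$, it converges to $L$ on $T$ with probability at least $p$.
2. It does so **from samples** if the following holds for every $L\in\mathcal L$ and every distribution on $L\cup\{\#\}$ that gives positive mass to each element of $L$: on independent draws from that distribution, it converges to $L$ with probability at least $p$. Here the draws are independent of $z$, and the probability is over both.
3. Learners $\Psi_1,\dots,\Psi_s$ form an **$[r,s]$-team for $\mathcal L$** if, on every text for every $L\in\mathcal L$, at least $r$ of them converge to $L$.

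**Discussion.** Luo and Schulte state their theorem relative to a data sequence $\sigma$: only texts extending $\sigma$ count, and the bound applies to $c(\sigma)$. That problem is equivalent to identifying $\mathcal L|\sigma$, as one sees by passing from $\Psi$ to $\tau\mapsto\Psi(\sigma\tau)$. Moreover $(\mathcal L|\sigma)^{(\xi)}=\mathcal L^{(\xi)}|\sigma$. The relative form of our characterization is therefore obtained by applying it to $\mathcal L|\sigma$.

## 3. A topological characterization of probabilistic identifiability with bounded mind changes

Apsītis [2] introduced derived sets as a source of mind change lower bounds, and Luo and Schulte [15] obtained the exact characterization for languages. De Brecht [7] extended it to functions between countably based $T_0$-spaces, and Mourad [16] recently gave a sufficient condition for multivalued functions. These results concern a single deterministic learner. Charikar, Pabbaraju and Tewari [5] characterize identification with a list of guesses, without a mind change bound.

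Probabilistic and team learning have mostly been studied by comparing the power of computable machines [1,6,8,17,19]. The resulting hierarchies are intricate even when no mind change is allowed. For example, two out of four machines can do more than one out of two [12]. The closest result to our setting is due to Kummer [14]: when the simulating team may use the halting oracle, the only break points for teams without mind changes are the ratios $1/n$. These are also the break points of our formula at $\alpha=0$. We know of no earlier characterization for ordinal bounds and arbitrary success probabilities.

### 3.1. Dividing an ordinal by a probability

**Definition 3.1.** Let $\beta$ be a successor ordinal with Cantor normal form

$$\beta=\omega^{\gamma_1}b_1+\dots+\omega^{\gamma_k}b_k,\qquad \gamma_1>\dots>\gamma_k=0,\quad 1\le b_i<\omega .$$

Let $0<p\le1$ and $\bar p=1-p$. Put $u_1=p$ and, for $i=1,\dots,k$,

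$$e_i=\left\lfloor \frac{\bar p\,b_i}{u_i}\right\rfloor,\qquad n_i=b_i+e_i,\qquad u_{i+1}=(e_i+1)u_i-\bar p\,b_i .$$

The **quotient** of $\beta$ by $p$ is

$$\beta\oslash p=\omega^{\gamma_1}n_1+\dots+\omega^{\gamma_k}n_k .$$

The choice of $e_i$ gives $0<u_{i+1}\le u_i$, so the recursion is well defined. The quotient is a successor ordinal and is at least $\beta$.

**Examples.**

1. $\beta\oslash1=\beta$, and $\beta\oslash p=\lfloor\beta/p\rfloor$ for finite $\beta$.
2. $(\omega+1)\oslash p=\omega+\lfloor p/(2p-1)\rfloor$ for $p>\frac12$, while $(\omega+1)\oslash\frac12=\omega\cdot2+2$.
3. $(\omega^2+\omega+1)\oslash\frac35=\omega^2+\omega\cdot3+3$.

The quotient solves a covering problem. Write an ordinal as $h=\omega^{\delta_1}+\dots+\omega^{\delta_N}$ with $\delta_1\ge\dots\ge\delta_N$. This divides the ordinals below $h$ into consecutive intervals of order types $\omega^{\delta_1},\dots,\omega^{\delta_N}$, which we call the **blocks** of $h$. The blocks of $h+1$ are those of $h$ together with $\{h\}$. The **weight** $w(J)$ of a set $J$ of blocks is the order type of its union.

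**Definition 3.2.** A **$(\beta,p)$-cover** of $h$ is a random set $J$ of blocks of $h$ such that $w(J)\le\beta$ always, and each block belongs to $J$ with probability at least $p$.

Weights are compared lexicographically by their coefficients. The covering problem is thus related to the convex hull of the integer points of a box that lie lexicographically below a given point, described in [11]. We give a direct solution.

**Lemma 3.1.** *Let $\beta$ be a successor ordinal and let $H=\beta\oslash p$.*

1. *$H$ has a $(\beta,p)$-cover. If $p=r/s$, there are sets $J_1,\dots,J_s$ of blocks of $H$, each of weight at most $\beta$, such that every block lies in exactly $r$ of them.*
2. *$H+1$ has no $(\beta,p)$-cover.*

**Proof.** Put $t_i=u_i+\bar p$. Then $1=t_1\ge\dots\ge t_{k+1}>\bar p$, and Definition 3.1 gives

$$t_{i+1}=(e_i+1)t_i-\bar p\,n_i. \tag{2}$$

For a set $J$ of blocks of $H$ or of $H+1$, let $X_i$ count its blocks of type $\omega^{\gamma_i}$. Then $w(J)\le\beta$ iff $(X_1,\dots,X_k)$ is lexicographically at most $(b_1,\dots,b_k)$.

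Part 1: For $x\in[0,1)$ define

$$X_i(x)=\begin{cases}b_i&\text{if }x<t_{i+1},\\ b_i-1&\text{if }t_{i+1}\le x<t_i,\\ n_i&\text{if }t_i\le x.\end{cases}$$

We have $0\le X_i(x)\le n_i$. The vector $(X_i(x))_i$ either equals $(b_i)_i$ or is smaller at the first place where they differ. By (2),

$$\int_0^1X_i(x)\,dx=n_i-(e_i+1)t_i+t_{i+1}=pn_i .$$

Choose $x$ uniformly, and then for each $i$ choose $X_i(x)$ of the $n_i$ blocks of type $\omega^{\gamma_i}$ uniformly. This is a $(\beta,p)$-cover.

If $p=r/s$, every $t_i$ is a multiple of $1/s$, so $\sum_{l=1}^{s}X_i((l-1)/s)=rn_i$. For each $i$, run through the blocks of type $\omega^{\gamma_i}$ cyclically $r$ times, giving the next $X_i((l-1)/s)$ blocks to $J_l$ for $l=1,\dots,s$. No set receives a block twice, because $X_i\le n_i$.

Part 2: Suppose that $J$ is a $(\beta,p)$-cover of $H+1$. Let $\theta_i$ be the probability that $X_j=b_j$ for all $j<i$. On that event $X_i\le b_i$. So for $i<k$,

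$$pn_i\le \mathbb E X_i\le(1-\theta_i)n_i+\theta_i(b_i-1)+\theta_{i+1}.$$

Hence $\theta_{i+1}\ge(e_i+1)\theta_i-\bar p\,n_i$. Since $\theta_1=1=t_1$, induction and (2) give $\theta_k\ge t_k$.

The ordinal $H+1$ has $n_k+1$ one-point blocks. Therefore

$$p(n_k+1)\le\mathbb EX_k\le(1-\theta_k)(n_k+1)+\theta_kb_k,$$

that is, $(e_k+1)\theta_k\le\bar p\,(n_k+1)$. But (2) gives $(e_k+1)t_k=t_{k+1}+\bar p\,n_k>\bar p\,(n_k+1)$, a contradiction. □

### 3.2. Accumulation order determines the probability of success

We first turn sets of blocks into learners. Part 1 of the next lemma is a variant of the construction in [15]. Part 2 adapts to ordinals the familiar device of sharing one learner's conjectures among a team [19].

**Lemma 3.2.**

1. *If $\mathcal L$ is scattered, some learner identifies $\mathcal L$ with a counter that never exceeds $\mathrm{acc}(\mathcal L)$ and has final value $\mathrm{acc}(L)$ on every text for $L\in\mathcal L$.*
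2. *Let $\Phi$ identify $\mathcal L$ with a counter $c$ whose values are less than $h$. Let $J$ be a set of blocks of $h$ with $w(J)\le\alpha+1$. Then there is a learner $\Phi_J$ with bound $\alpha$ that converges to $L$ on every text for $L\in\mathcal L$ on which the final value of $c$ lies in $\bigcup J$.*

**Proof.** Part 1: Say that $L$ uniquely tops $\sigma$ if $L\in\mathcal L|\sigma$ and all other members of $\mathcal L|\sigma$ have smaller accumulation order. The learner outputs the language that uniquely tops the data if there is one. Otherwise it repeats its previous output, initially ?. Its counter is the accumulation order of its conjecture, or $\mathrm{acc}(\mathcal L)$ while it outputs ?.

If the conjecture changes from $L$ to $L'$, then $L'$ is consistent with an earlier sequence that $L$ uniquely tops, so the counter drops. On a text for $L$, the data eventually contain a set that isolates $L$ in $\mathcal L^{(\mathrm{acc}(L))}$. From then on $L$ uniquely tops the data.

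Part 2: Let $S=\bigcup J$. Let $\sigma^*$ be the longest initial segment of $\sigma$ with $\Phi(\sigma^*)\ne{?}$ and $c(\sigma^*)\in S$. Put $\Phi_J(\sigma)=\Phi(\sigma^*)$, and let $c_J(\sigma)$ be the order type of $\{\xi\in S:\xi<c(\sigma^*)\}$. This value is less than $w(J)$, hence at most $\alpha$. If $\sigma^*$ does not exist, put $\Phi_J(\sigma)={?}$ and $c_J(\sigma)=\alpha$.

The function $c_J$ never increases. At a mind change of $\Phi_J$, the value $c(\sigma^*)$ moves to a smaller element of $S$, so $c_J$ drops. If $\Phi$ converges to $L$ on $T$ and the final value of $c$ lies in $S$, then $T[n]^*=T[n]$ for all large $n$. So $\Phi_J$ also converges to $L$. □

The converse extracts a cover from an arbitrary randomized learner. At successor levels we wait until the current target is conjectured with high probability and then move to a nearby target, as in the retraction arguments of Kelly and Mayo-Wilson [13]. The additional difficulty lies at limit levels, where we must keep track of which runs of the learner pay for which blocks.

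**Lemma 3.3.** *Let $(\Psi_z)$ identify $\mathcal L$ with probability $p$, from texts or from samples, and let $c_z$ be a counter for $\Psi_z$. Suppose that $H$ is countable and $\mathcal L^{(H)}\neq\emptyset$. Then for every $q<p$ there is a random set $J$ of blocks of $H+1$ such that $w(J)\le c_z(\Lambda)+1$ always, and each block lies in $J$ with probability at least $q$. In the case of texts, $J$ is a function of $z$ alone.*

**Proof.** *Step 1: A common description of the two kinds of data.* In the case of texts, call every text for $L$ admissible for $L$, and regard it as a constant random sequence.

In the case of samples, enlarge $\Omega$ by independent variables $Y_0,Y_1,\dots$, uniform on $[0,1)$, and keep writing $z$ for a point of the enlarged space. Call $(g(Y_i))_{i}$ admissible for $L$ if $g:[0,1)\to L\cup\{\#\}$ is Borel and each element of $L$ has a preimage of positive measure.

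In both cases an admissible sequence $T=(T_z)$ for $L\in\mathcal L$ has two properties.

- (S) For each $q<p$ and all large $n$, $\Pr[\Psi_z(T_z[n])=L]\ge q$.
- (N) For each $n$ and $\eta>0$ there is a finite $D\subseteq L$ such that every $L'\in\mathcal L|D$ has an admissible $T'$ with $\Pr[T'_z[n]\ne T_z[n]]\le\eta$.

Property (S) follows from convergence with probability at least $p$. For texts, (N) holds with $D$ the set of numbers in $T[n]$. For samples, choose a finite $D\subseteq L$ and a Borel set $G\subseteq g^{-1}(D\cup\{\#\})$ whose complement has positive measure at most $\eta/(n+1)$. Given $L'\supseteq D$, keep $g$ on $G$ and redefine it on the complement so that each element of $L'\cup\{\#\}$ gets positive measure. This yields $T'$.

*Step 2: Remaining budgets.* For a finite set $F$ of languages, define

$$\rho_z(\sigma,F)=\sup\{c_z(\tau)+1:\ \tau\supseteq\sigma,\ \Psi_z(\tau)\notin F\cup\{?\}\},$$

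with $\sup\emptyset=0$. This ordinal is at most $c_z(\Lambda)+1$, and it does not increase when $\sigma$ is extended or $F$ is enlarged. Also,

$$\Psi_z(\sigma)=L\notin F\ \Longrightarrow\ \rho_z(\sigma,F\cup\{L\})+1\le c_z(\sigma)+1\le\rho_z(\sigma,F), \tag{3}$$

because every later conjecture other than $L$ comes with a counter value below $c_z(\sigma)$.

Say that an ordinal-valued function $d$ on $\Omega$ **affords** $h$ if, for every $q<p$, there is a measurable random set $J$ of blocks of $h$ such that $w(J(z))\le d(z)$ for all $z$ and each block lies in $J$ with probability at least $q$. We prove the following by induction on the countable ordinal $h$.

*Claim.* Let $L\in\mathcal L^{(h)}$, let $T$ be admissible for $L$, let $n\in\mathbb N$, and let $F\subseteq\mathcal L^{(h)}$ be finite. Put $d(z)=\rho_z(T_z[n],F)$. Then (a) $d$ affords $h$, and (b) if $L\notin F$, then $d$ affords $h+1$.

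The lemma follows from (b) with $h=H$, $n=0$ and $F=\emptyset$. Statement (a) is trivial for $h=0$. In the remaining steps, fix $q<p$ and $\eta>0$ with $q+2\eta<p$.

*Step 3: (a) for $h$ implies (b) for $h$.* By (S), choose $n'\ge n$ such that the event $E=\{\Psi_z(T_z[n'])=L\}$ has probability at least $q$. Apply (a) with $n'$ and $F\cup\{L\}$ to obtain a random set of blocks of $h$ with inclusion probabilities at least $q$. Add the block $\{h\}$ on $E$. By (3) and monotonicity, the weight is at most $d(z)$.

*Step 4: (b) for $h$ implies (a) for $h+1$.* Now $L\in\mathcal L^{(h+1)}$ and $F\subseteq\mathcal L^{(h+1)}$. Take $D$ from (N).

The nonempty set $\mathcal L^{(h)}|D$ is not contained in $F$. Otherwise it would be finite and would have a $\subseteq$-maximal member $M$. Adding to $D$ one element of $M\setminus M'$ for each other member $M'$ would isolate $M$ in $\mathcal L^{(h)}$. This contradicts $M\in F\subseteq\mathcal L^{(h+1)}$.

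So choose $L'\in(\mathcal L^{(h)}|D)\setminus F$, with $T'$ as in (N). Apply (b) to $L',T',n,F$ with inclusion probability $q+\eta$. Replace the resulting set of blocks by $\emptyset$ whenever $T'_z[n]\ne T_z[n]$. The weight is then at most $d(z)$, and each block has probability at least $q$.

*Step 5: (a) for a limit $h$.* By the inductive hypothesis, the same function $d$ affords every ordinal below $h$. Write $h=h_0+\omega^\gamma$, where $[h_0,h)$ is the last block of $h$, so that $\gamma>0$. Choose $\delta_1\le\delta_2\le\dots<\gamma$ with $\sup_m(\delta_m+1)=\gamma$. Put $h_m=h_0+\omega^{\delta_m}m$. The blocks of $h_m$ are those of $h_0$ followed by $m$ new blocks. Let $J_m$ witness that $d$ affords $h_m$, with inclusion probability $q+2\eta$.

Define a random set $K_m$ of blocks of $h$ as follows. It contains the blocks of $h_0$ that lie in $J_m$. It contains $[h_0,h)$ iff $J_m$ contains at least $\eta m$ new blocks. The fraction $Z\in[0,1]$ of new blocks that lie in $J_m$ satisfies

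$$q+2\eta\le\mathbb EZ\le\Pr[Z\ge\eta]+\eta .$$

So each block of $h$ lies in $K_m$ with probability at least $q+\eta$.

Fix $z$, and suppose that $K_m(z)=K$ for infinitely many $m$. We show that $w(K)\le d(z)$. If $K$ omits the last block, this holds because $K\subseteq J_m(z)$. Otherwise let $K^-$ be $K$ without the last block. For infinitely many $m$,

$$w(K^-)+\omega^{\delta_m}\lceil\eta m\rceil\le w(J_m(z))\le d(z).$$

The supremum of the left side over these $m$ is $w(K^-)+\omega^\gamma=w(K)$, as required.

Let $E_m$ be the event that $K_{m'}=K_m$ for infinitely many $m'$. It is measurable. Since $h$ has only finitely many sets of blocks, every $z$ lies in $E_m$ for all large $m$. Hence $\Pr[E_m]\ge1-\eta$ for some $m$. The random set that equals $K_m$ on $E_m$ and $\emptyset$ elsewhere has weight at most $d(z)$ and inclusion probabilities at least $q$. □

We can now prove the main result.

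**Theorem 3.1.** *Let $\mathcal L$ be any language collection, let $\alpha$ be a countable ordinal, and let $0<p\le1$. The following are equivalent.*

1. *$\mathrm{acc}(\mathcal L)<(\alpha+1)\oslash p$.*
2. *Some randomized learner with bound $\alpha$ identifies $\mathcal L$ with probability $p$.*
3. *Some randomized learner with bound $\alpha$ identifies $\mathcal L$ with probability $p$ from samples.*

*If $p=r/s$, in lowest terms or not, these are also equivalent to:*

4. *There is an $[r,s]$-team for $\mathcal L$ whose members all have bound $\alpha$.*

**Proof.** Let $H=(\alpha+1)\oslash p$.

Assume Clause 1. Take $\Phi$ from Lemma 3.2(1) and an $(\alpha+1,p)$-cover $J$ of $H$ from Lemma 3.1(1). The randomized learner $\Phi_J$ has bound $\alpha$. For each $L\in\mathcal L$, the block containing $\mathrm{acc}(L)$ lies in $J$ with probability at least $p$. In that event $\Phi_J$ converges to $L$ on every text for $L$. This gives Clause 2. It also gives Clause 3, since a sample sequence is almost surely a text for $L$. If $p=r/s$, the learners $\Phi_{J_1},\dots,\Phi_{J_s}$ give Clause 4.

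Clause 4 implies Clause 2 by choosing a team member uniformly at random.

Finally, assume Clause 2 or Clause 3, and suppose that Clause 1 fails. As $H$ is a successor, (1) gives $\mathcal L^{(H)}\ne\emptyset$. By Lemma 3.3, $H+1$ has an $(\alpha+1,q)$-cover for every $q<p$. The laws of these covers are distributions on one finite set, namely the sets of blocks of weight at most $\alpha+1$. A limit point of these laws as $q\to p$ is an $(\alpha+1,p)$-cover. This contradicts Lemma 3.1(2). □

In particular, the conclusion $\mathrm{acc}(\mathcal L)\le\alpha$ of [15] already follows from success with sufficiently high probability on random data, and the threshold is explicit.

**Corollary 3.1.** *Let $B$ be the sum of the coefficients in the Cantor normal form of $\alpha+1$. If $\mathcal L$ is identifiable with bound $\alpha$ and probability $p>B/(B+1)$, even just from samples, then $\mathrm{acc}(\mathcal L)\le\alpha$. Every collection of accumulation order $\alpha+1$ is identifiable with bound $\alpha$ and probability $B/(B+1)$.*

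**Proof.** The quotient equals $\alpha+1$ iff all $e_i$ vanish. This happens iff $p-\bar p\,(b_1+\dots+b_i)>0$ for all $i$, that is, iff $p>B/(B+1)$. Otherwise the quotient is at least $\alpha+2$. □

## 4. Optimal success probabilities and optimal teams

### 4.1. The probability hierarchy

Let $\mathrm{opt}_\alpha(\mathcal L)$ be the supremum of the probabilities with which $\mathcal L$ is identifiable with bound $\alpha$, or $0$ if there are none. By Theorem 3.1 it depends only on $\alpha$ and $\mathrm{acc}(\mathcal L)$.

**Proposition 4.1.** *Let $\alpha+1=\omega^{\gamma_1}b_1+\dots+\omega^{\gamma_k}b_k$ in Cantor normal form.*

1. *The function $p\mapsto(\alpha+1)\oslash p$ is nonincreasing. It takes each of its values on an interval $(a,a']$ with rational endpoints.*
2. *$\mathrm{opt}_\alpha(\mathcal L)>0$ iff $\mathrm{acc}(\mathcal L)<\omega^{\gamma_1+1}$. In that case the optimum is rational and is attained by a finite team.*
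3. *The positive values of $\mathrm{opt}_\alpha$, in decreasing order, have order type $\omega^k$.*

**Proof.** Part 1: Monotonicity follows from Theorem 3.1 applied to the collections $\mathrm{ORD}_\xi$.

Fix nonnegative integers $e_1,\dots,e_i$, where $0\le i\le k$. Define $U_1(p)=p$ and $U_{j+1}(p)=(e_j+1)U_j(p)-(1-p)b_j$. A probability $p$ produces these digits in Definition 3.1 iff $0<U_{j+1}(p)\le U_j(p)$ for all $j\le i$. The functions $U_j$ and $U_{j+1}-U_j$ are affine, with integer coefficients and positive slope. So the set of such $p$ is either empty or an interval $(a,a']$ with rational endpoints, where $a$ is the largest zero of $U_1,\dots,U_{i+1}$. Taking $i=k$ proves Part 1.

Part 2: The quotients are cofinal in $\omega^{\gamma_1+1}$, because $n_1=\lfloor b_1/p\rfloor$. If some quotient exceeds $\mathrm{acc}(\mathcal L)$, take the least one. The optimum is the right endpoint of its interval, and Theorem 3.1 supplies the team.

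Part 3: Suppose that $i<k$ and the interval above is nonempty. As $p$ decreases to $a$, the number $u_{i+1}=\min_{j\le i+1}U_j(p)$ tends to $0$, while $\bar p$ tends to $1-a>0$. Thus $e_{i+1}$ tends to infinity. Every realized digit sequence of length less than $k$ therefore has infinitely many realized extensions by one digit. Hence the quotients have order type $\omega^k$. The right endpoint belonging to a quotient $\xi+1$ is $\mathrm{opt}_\alpha(\mathrm{ORD}_\xi)$, so all right endpoints occur. □

**Examples.**

1. For $m\le n$, $\mathrm{opt}_m(\mathrm{LINEAR}_n)=(m+1)/(n+1)$.
2. No finite bound gives COINIT a positive success probability, and no countable bound does so for FIN.
3. If $\mathrm{acc}(\mathcal L)=\omega+n$, then $\mathrm{opt}_\omega(\mathcal L)=(n+1)/(2n+1)$. Freivalds [8] found the same sequence $\frac23,\frac35,\frac47,\dots$ for computable learners without mind changes. Here it arises with no computability constraint.

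### 4.2. Teams with unequal bounds

Teams whose members play different roles were studied for finite identification in [3]. We now give each member its own ordinal bound. Let $d=(d_1,\dots,d_s)$ be a vector of countable ordinals and let $1\le r\le s$.

**Definition 4.1.** Repeat the following while the $r$-th largest entry of $d$ is nonzero. Record the largest power $\omega^\delta$ that does not exceed that entry. Then replace each of the $r$ largest entries $d_l$ by the unique $d_l'$ with $\omega^\delta+d'_l=d_l$. The sum of the recorded powers, in order, is $Q_r(d)$.

In each round no entry increases and the one in $r$-th place decreases, so the procedure stops. The way ties are broken only permutes the entries. The recorded powers are nonincreasing, so they are the order types of the blocks of $Q_r(d)$.

An **$r$-cover of $h$ by $d$** consists of sets $J_1,\dots,J_s$ of blocks of $h$, with $w(J_l)\le d_l$, such that every block lies in at least $r$ of them. The next proof is an exchange argument in the style of Ryser's for 0–1 matrices [18].

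**Lemma 4.1.** *$Q_r(d)$ is the largest ordinal that has an $r$-cover by $d$.*

**Proof.** Assigning each recorded block to the $r$ entries from which it was subtracted gives an $r$-cover of $Q_r(d)$.

Conversely, let $h>0$ have an $r$-cover by $d$. We show $h\le Q_r(d)$ by induction on the number of blocks of $h$, for all $d$ at once. We may assume that every block lies in exactly $r$ sets. Let the first block $I$ have type $\omega^\delta$, and let $R$ index $r$ largest entries of $d$.

Suppose that $I\in J_x\setminus J_y$ with $x\notin R$ and $y\in R$, so that $d_x\le d_y$. If $w(J_y)\le w(J_x)$, exchange $J_x$ and $J_y$. Otherwise $J_y$ has at least as many blocks of the maximal type $\omega^\delta$ as $J_x$ has. One of them is then missing from $J_x$, and we exchange it with $I$, which changes neither weight. After finitely many such moves, $I$ lies exactly in the sets indexed by $R$.

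So the first recorded power is at least $\omega^\delta$. If it is larger, it exceeds $h$. If it equals $\omega^\delta$, write $h=\omega^\delta+h'$. Deleting $I$ gives an $r$-cover of $h'$ by the updated vector $d'$. Hence $h\le\omega^\delta+Q_r(d')=Q_r(d)$. □

**Theorem 4.1.** *There is an $[r,s]$-team for $\mathcal L$ whose members have bounds $\alpha_1,\dots,\alpha_s$ iff*

$$\mathrm{acc}(\mathcal L)<Q_r(\alpha_1+1,\dots,\alpha_s+1).$$

**Proof.** Call the right side $H$. As long as only infinite powers are subtracted, all entries remain successors. So the procedure eventually records a $1$, and $H$ is a successor.

($\Leftarrow$) Apply Lemma 3.2 to the sets in an $r$-cover of $H$.

($\Rightarrow$) A uniformly chosen member identifies $\mathcal L$ with probability $r/s$. If the inequality fails, then $\mathcal L^{(H)}\neq\emptyset$ by (1). Apply Lemma 3.3 with $\Omega=\{1,\dots,s\}$ and $(r-1)/s<q<r/s$. This gives an $r$-cover of $H+1$ by $(\alpha_l+1)_l$, contrary to Lemma 4.1. □

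For $r=1$ the ordinal $Q_r(d)$ is the natural sum of the entries, in agreement with Carruth's bound for unions of well-ordered sets [4]. For another example, $Q_2(\omega+1,\omega+1,2)=\omega+2$. Thus a $[2,3]$-team with bounds $\omega,\omega,1$ is as strong as one with bounds $\omega,\omega,\omega$.

**Corollary 4.1.**

1. *$Q_r(d)$ is nondecreasing in each entry.*
2. *If $d^*$ repeats each entry of $d$ exactly $m$ times, then $Q_{mr}(d^*)=Q_r(d)$.*
3. *If all $s$ entries equal $\alpha+1$, then $Q_r(d)=(\alpha+1)\oslash(r/s)$.*

**Proof.** Part 1 follows from Lemma 4.1. For Part 2, the procedure on $d^*$ can treat all copies of an entry alike, and it then records the same powers. For Part 3, compare Theorems 3.1 and 4.1 on the collections $\mathrm{ORD}_\xi$. □

## 5. Effective probabilistic learning

The quotient also governs conversions between learning algorithms. In this section ordinals are below $\varepsilon_0$ and are written in Cantor normal form. An **indexed family** is a sequence of pairwise distinct, uniformly decidable languages, and learners output indices from this sequence. An **algorithm** is a computable learner with a computable counter. A **randomized algorithm** computes $\Psi_z(\sigma)$ and $c_z(\sigma)$ from $\sigma$ and the first $|\sigma|$ bits of a sequence $z$ of fair coin tosses.

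Recall that if $A=\lambda+n$, with $\lambda$ zero or a limit and $n$ finite, then $2\cdot A=\lambda+2n$.

**Theorem 5.1.** *Let $\mathcal L$ be an indexed family, and write $(\alpha+1)\oslash p=A+1$.*

1. *If an algorithm identifies $\mathcal L$ with bound $A$, then a randomized algorithm identifies $\mathcal L$ with probability $p$ and bound $\alpha$.*
2. *If a randomized algorithm identifies $\mathcal L$ with probability $p$ and bound $\alpha$, then an algorithm identifies $\mathcal L$ with bound $2\cdot A$.*
3. *If no member of $\mathcal L$ properly includes another, the bound in Part 2 improves to $A$. Part 1 is then an equivalence.*

Part 3 applies to families of graphs of total functions, and hence to learning from positive and negative data.

**Proof.** Part 1: By Proposition 4.1, raise $p$ to a rational $r/s$ with the same quotient. Apply Lemma 3.2(2) to the given algorithm and the sets $J_1,\dots,J_s$ of Lemma 3.1. Each $\bigcup J_l$ is a fixed finite union of intervals, so the resulting learners and counters are computable. Select one of them uniformly by rejection sampling. Until the selection is made, output ? with counter $\alpha$.

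Part 2: By Proposition 4.1, choose a dyadic rational $q\in(0,p)$ with the same quotient. We output ? until the length $m$ of the data makes $q2^m$ an integer, and consider only such lengths from now on.

For $|\sigma|=m$ and a finite set $F$ of indices, form a vector $d$ with one entry for each $z\in\{0,1\}^m$. The entry is $c_z(\sigma)$ if $\Psi_z(\sigma)\in F$, and $c_z(\sigma)+1$ otherwise. Put $V(\sigma,F)=Q_{q2^m}(d)$, which is computable. Call an index $i$ **popular** at $\sigma$ if $\Pr[\Psi_z(\sigma)=i]\ge q$. We need three facts.

- (i) $V(\sigma,\emptyset)\le A+1$. This follows from Corollary 4.1(1,3).
- (ii) $V(\tau,F)\le V(\sigma,F)$ for $\tau\supseteq\sigma$. Along each coin sequence the entry does not increase, since a conjecture can leave $F$ only by a mind change. Now apply Corollary 4.1(1,2).
- (iii) If $i\notin F$ is popular at $\sigma$, then $V(\sigma,F\cup\{i\})+1\le V(\sigma,F)$. Indeed, passing from $F\cup\{i\}$ to $F$ adds $1$ to at least $q2^m$ entries and leaves the others unchanged. So any cover extends by a final one-point block, and Lemma 4.1 applies.

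The deterministic algorithm starts with $F=\emptyset$. At each stage it adds to $F$ the least popular index outside $F$, if there is one. Among the members of $F$ consistent with the data, it outputs the one with the lexicographically least characteristic sequence. This comparison is decidable because the languages are distinct. If no member is consistent, it repeats its previous output.

By (ii) and (iii), only finitely many indices are added along any text. On a text for $L\in\mathcal L$, the index of $L$ is popular at all late stages, so it enters $F$. Eventually the consistent members of $F$ are exactly those whose languages include $L$. Among these $L$ is lexicographically least. So the algorithm identifies $\mathcal L$.

Let $N$ be the number of consistent members of $F$. Use the counter $2\cdot A$ while $F$ is empty, and afterwards

$$2\cdot V(\sigma,F)+\max(N-1,0).$$

At the first addition this is at most $2\cdot A$, by (i) and (iii). At a later addition $V$ decreases and the second term grows by at most $1$, so the counter decreases. At a stage without an addition neither term grows. A mind change at such a stage means that the previous conjecture has just become inconsistent while another member remains consistent. Then the second term decreases.

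Part 3: Modify the algorithm so that it adds an index only when no member of $F$ is consistent. Then at most one member is consistent at a time, and mind changes occur only at additions. So $V(\sigma,F)$, replaced by $A$ while $F$ is empty, is a counter bounded by $A$.

Again $F$ stabilizes on a text for $L$. If all its members eventually became inconsistent, the index of $L$ would lie outside $F$, and its popularity would force another addition. So some member stays consistent forever and is the final conjecture. Its language includes $L$, and therefore equals $L$. □

The factor $2$ in Part 2 is needed in general. For $\alpha=0$ and $p=1/s$ we have $A=s-1$, and the bound $2\cdot A$ is exact.

**Proposition 5.1.** *For every $s\ge1$, some indexed family has a $[1,s]$-team of algorithms with bound $0$, while every computable learner that identifies it makes at least $2(s-1)$ mind changes on some text.*

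**Proof.** Let $(M_e)$ list the partial computable learners, and let $\langle\cdot,\cdot\rangle$ be a computable pairing function. We create languages in stages, giving each the next unused index.

At stage $e$, create $L_{e,1}=\{\langle e,0\rangle\}$ and start simulating $M_e$ on successive initial segments of $\langle e,0\rangle,\#,\#,\dots$, one step per stage. Suppose that at stage $t$ this simulation outputs the index of the latest language $L_{e,j}$ created for $e$, and that $j<s$. Then add $\langle e,t+1\rangle$ to $L_{e,1},\dots,L_{e,j}$, and create $L_{e,j+1}=\{\langle e,0\rangle\}$.

The languages are distinct. They are uniformly decidable because membership of $\langle e,t+1\rangle$ is settled at stage $t$. Team member $j$ reads $e$ from the data, waits until $L_{e,j}$ is created, and outputs its index from then on. This is a $[1,s]$-team with bound $0$.

Suppose that $M_e$ identifies the family. The simulated text is a text for the last language created for $e$. Hence all $s$ languages are created, and $M_e$ conjectures $L_{e,1},\dots,L_{e,s}$ in this order. These languages form a decreasing chain. We may therefore extend the data along texts for $L_{e,s-1},\dots,L_{e,1}$ in turn, each time until $M_e$ conjectures the current language. This forces $2(s-1)$ mind changes in all. □

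## 6. Summary and future work

Accumulation order determines the whole trade-off between mind changes and reliability. A collection is identifiable with bound $\alpha$ and probability $p$ exactly when its accumulation order is below $(\alpha+1)\oslash p$. Random data give no advantage over arbitrary texts, and a random choice among finitely many learners is always optimal. A similar formula covers teams with unequal bounds. For indexed families without proper inclusions, the same quotient converts exactly between deterministic and randomized algorithms.

Two questions remain open. The first concerns problems in which different languages share a correct answer, as in [7]. There one conjecture can be right on many levels, and Lemma 3.3 no longer applies. The second concerns indexed families with proper inclusions. The deterministic bound $2\cdot A$ of Theorem 5.1 is exact for $\alpha=0$, but we have not determined the best bound for every pair $(\alpha,p)$.
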